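# Detecting Heterogeneous Treatment Effects without Smoothness of the Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

How small can the variance of individual treatment effects be and still be detected in an observational study? We study this question with no smoothness condition on the effect and no condition on the distribution of the covariates in $[0,1]^d$. We assume unconfoundedness, overlap and bounded conditional fourth moments. The propensity score and the conditional mean and variance of the untreated outcome have known Hölder smoothness $\alpha$, $\beta$ and $\kappa$. We also limit the negative dependence between the effect and the untreated outcome, a condition that holds whenever the effect is a function of the covariates. In this model, a variance of order $n^{-1/2}$ is uniformly detectable if and only if $\beta\ge d/4$ and $\alpha+\kappa\ge d/2$. For all smoothness levels we construct a test with an explicit detection rate, which combines a comparison of residual variances with projections of the conditional average effect. The rate is minimax up to a logarithmic factor if $\kappa\le2\beta$, or $\alpha=0$, or $\alpha+\beta\ge d/4$.

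## 1 Introduction

Researchers usually test for treatment effect heterogeneity before they know what form it takes. The effect may jump at unknown thresholds, depend on high-order interactions, or vary with characteristics that were never recorded. A power guarantee that requires the conditional average treatment effect (CATE) to be smooth or well estimated therefore assumes much of what the test is meant to find out.

Yu (2024) proposes three tests, based on a projection of the CATE (CPT), the variance of the CATE (CVT), and the difference between the variances of the potential outcomes (POVT). Each has a gap. A fixed projection misses effects orthogonal to it. The influence function of the CATE variance vanishes under the null, and the repair in Yu (2026) assumes that the CATE is estimated at rate $o_P(n^{-1/4})$. The variance difference can be zero when the effect offsets the untreated outcome. Yu (2024) suggests using the CPT and the POVT jointly, without a theory of the resulting power.

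We show that a suitable joint test removes the need to model the effect. The variance difference equals the heterogeneity of interest plus a cross term between the CATE and the untreated regression function. This cross term is linear in the CATE, so it can be controlled by projecting on a basis that approximates the *untreated* regression function. The CATE never has to be approximated.

Our model (Assumptions 1–4) imposes unconfoundedness, overlap, bounded conditional fourth moments, and a limit on negative dependence between the effect and the untreated outcome. The propensity score and the untreated conditional mean and variance have known Hölder smoothness $\alpha,\beta,\kappa$ on $[0,1]^d$. Our test detects every effect in this model whose variance exceeds a constant times $n^{-r}$, where

$$
r=\min\left\{\frac12,\ \frac{\alpha+\kappa}{d},\ r_1\right\},\qquad r_1=\frac{2\beta}{d}\cdot\frac{d+2\gamma}{d+2\beta},\qquad \gamma=\min\left\{\alpha+\beta,\frac d4\right\}. \tag{1}
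$$

We prove a matching lower bound, up to logarithms, if $\kappa\le2\beta$, or $\alpha=0$, or $\alpha+\beta\ge d/4$. This covers a conditional variance that is arbitrary ($\kappa=0$) or as smooth as the mean ($\kappa=\beta$). For all smoothness levels, we determine exactly when the rate $n^{-1/2}$ is attainable.

A growing literature tests whether the CATE is constant (e.g. Crump et al., 2008; Lapenta et al., 2026; Lu and Song, 2026). A test that is valid for that null, with the treated variance left free, cannot be uniformly powerful against arbitrary effects (Proposition 2). Minimax theory for CATE estimation likewise relies on a smooth CATE (Kennedy et al., 2024; Liu and Neykov, 2026).

Variances are used as evidence on individual effects by Cox (1984), Heckman et al. (1997), Ding et al. (2016) and Boileau et al. (2025). Dette and Neumeyer (2001) compare smooth regression curves through residual variances. In Gaussian models with known noise level, it is classical that arbitrary signals of mean square $n^{-1/2}$ are detectable (Baraud, 2002). The thresholds $d/4$ and $d/2$ are familiar from the estimation of residual variances and average effects (Robins et al., 2008, 2009; Aronow and Lopatto, 2026). To our knowledge, no detection boundary was previously available for non-smooth effects under confounding.

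Section 2 gives the model and hypotheses, Section 3 constructs the test, and Section 4 establishes the lower bounds. Section 5 concludes. Appendix A contains the proofs.

## 2 Identification and Hypotheses

The data are $n$ i.i.d. observations $O_i=(Y_i,D_i,X_i)$, with $D_i\in\{0,1\}$, $X_i\in[0,1]^d$ and $Y_i=Y_i(D_i)$. The distribution of $X_i$ is unknown and may be discrete, continuous or singular. Write $\tau_i=Y_i(1)-Y_i(0)$ and

$$
e(x)=P(D_i=1|X_i=x),\qquad \mu(x)=\mathbb E[Y_i(0)|X_i=x],\qquad \sigma^2(x)=Var(Y_i(0)|X_i=x),
$$

$$
\tau(x)=\mathbb E[\tau_i|X_i=x],\qquad \lambda(x)=Var(Y_i(1)|X_i=x)-\sigma^2(x).
$$

Fix $L\ge1$. For $s>0$, let $\mathcal H(s)$ contain the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal H(0)$ contain all measurable functions bounded by $L$. Fix also $\alpha,\kappa\ge0$, $\beta>0$, $\xi\in(0,1/2)$ and $\eta\in(0,1]$.

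**Assumption 1** (Unconfoundedness). $D_i\perp(Y_i(1),Y_i(0))\,|\,X_i$.

**Assumption 2** (Overlap). $\xi\le e(x)\le1-\xi$.

**Assumption 3** (Smoothness and Moments). $e\in\mathcal H(\alpha)$, $\mu\in\mathcal H(\beta)$, $\sigma^2\in\mathcal H(\kappa)$, and $\mathbb E[Y_i(t)^4|X_i]\le L^4$ for $t=0,1$.

**Assumption 4** (Limited Offsetting). $Cov(\tau_i,Y_i(0)|X_i)\ge-\frac{1-\eta}{2}Var(\tau_i|X_i)$.

The functions $\tau$ and $\lambda$ are bounded but need not be continuous. Assumption 4 is equivalent to $\lambda(X_i)\ge\eta\,Var(\tau_i|X_i)$. It holds when $\tau_i=\tau(X_i)$, however the CATE is related to $\mu$. It also holds when $\tau_i$ and $Y_i(0)$ are conditionally uncorrelated or positively correlated. Since it is automatic for constant effects, it matters only for power.

Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–4. Within $\mathcal P$ we test

$$
H_0:Var(\tau_i)=0,\qquad H_a:Var(\tau_i)\ge v. \tag{2}
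$$

In the submodel $\tau_i=\tau(X_i)$, the null states that the CATE is constant.

**Definition 1** (Detection Boundary). *Fix $\varepsilon\in(0,1/2)$. The detection boundary $v_n^*$ is the infimum of those $v$ for which some possibly randomized test of (2) has both error probabilities at most $\varepsilon$, uniformly over $\mathcal P$.*

Let $\theta_0=Var(\tau(X_i))$ and $\lambda_0=Var(Y_i(1))-Var(Y_i(0))$ be the parameters of the CVT and the POVT. The following elementary identity is a conditional form of the decomposition in Yu (2024, Section 3.3).

**Proposition 1** (Identification of a Variance Bound). *Under Assumptions 1–4,*

$$
\lambda_0-2Cov(\tau(X_i),\mu(X_i))=\theta_0+\mathbb E[\lambda(X_i)]\ge\eta\,Var(\tau_i).
$$

The next result explains why we need $\eta>0$, and why the null concerns individual effects.

**Proposition 2** (Limits of Detection). *There is $v_0>0$ such that the following hold for every $n$.*

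*(i) If $\eta=0$, some distribution with $Var(\tau_i)\ge v_0$ generates the same observed data as a null distribution.*

*(ii) Suppose a test has level $\varepsilon$ over all members of $\mathcal P$ with constant CATE. Then its worst-case power over members with $\tau_i=\tau(X_i)$ and $\theta_0\ge v_0$ is at most $\varepsilon$.*

Throughout, constants in $\lesssim$ and $\asymp$ depend only on $(d,\alpha,\beta,\kappa,L,\xi,\varepsilon)$, and $n$ is sufficiently large in terms of these parameters.

## 3 Variance–Projection Test (VPT)

In constructing the test we may assume

$$
\beta\le d/4,\qquad\kappa\le2\beta,\qquad\alpha+\kappa\le d/2. \tag{3}
$$

Otherwise, lower $\beta$, then $\kappa$, then $\alpha$ until (3) holds. After adjusting $L$, this enlarges the model, and we check in the Appendix that it leaves $r$ unchanged.

Split the sample into eight equal folds, numbered $0,\dots,7$. In this section and its proofs, $n$ denotes the fold size, which affects only constants. Attach an independent uniform label $U_i\in[0,1]$ to each observation. Put $Z_i=(X_i,U_i)$, and let $P$ also denote the law of $Z_i$.

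### 3.1 Nuisance Estimation

With an arbitrary covariate distribution, local polynomial fits can be unstable on a fixed fraction of the population. That fraction cannot be trimmed, because it may contain all the heterogeneity. We instead pass such points to successively larger blocks until a stable fit is available.

**Blocks.** Let $h_0$ be the smallest power of two with $h_0^{-d}\le n$. Put $h_l=2^lh_0$ and $K_l=h_l^{-d}$ for $l=0,\dots,\bar l$, where $\bar l$ is the last level with $K_l\ge\sqrt n$. Order the dyadic cubes of side $h_0$ so that those within any larger dyadic cube are consecutive. Order the points $z=(x,u)$ by cube and then by $u$.

The *blocks* of level $l$ are the intervals obtained by cutting this order between dyadic cubes of side $h_l$, and at every $2^{dl}$-th observation of fold 0. There are $\lesssim K_l$ of them. For $l\ge1$, each is a union of at most $2^{d+1}$ blocks of level $l-1$. The second kind of cut divides heavy cubes, as in Diakonikolas and Kane (2016).

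**Donors.** Let $q(x)$ be the vector of the $J$ monomials of degree at most $d/2$. Given a set of observations, consider its largest subsets with linearly independent vectors $q(X_j)$. Choose the one spanning the greatest volume, breaking ties by a fixed ordering of index sets. Call its members *donors*. Their *range* is the set of $z=(x,u)$ such that

$$
q(x)=\sum_jW_j(x)q(X_j)\quad\text{with all }|W_j(x)|\le1 .
$$

The range contains every observation in the original set, since otherwise an exchange would increase the volume. This is the barycentric spanner of Awerbuch and Kleinberg (2008). An empty set has empty range.

For a block $B$, put $B^0=B$. For $t=1,\dots,5$, select donors among the eligible observations of fold $t$ in $B^{t-1}$. Let $W_{tj}$ be their weights, and let $B^t$ be the intersection of $B^{t-1}$ with their range. Only untreated observations are eligible for $t\le3$, and all are eligible for $t=4,5$. For $t=1,2$, the fits of block $B$ are

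$$
\hat\mu_t=\sum_jW_{tj}Y_j,\qquad \hat e_t=\sum_jW_{t+3,j}D_j,\qquad \hat\sigma^2=\sum_jW_{3j}\,\big(Y_j-\hat\mu_1(Z_j)\big)\big(Y_j-\hat\mu_2(Z_j)\big).
$$

If $\alpha=0$, set $\hat e_t=1/2$ instead. These fits are noisy, but their noise averages out because they come from separate folds, as in Newey and Robins (2018).

**Strata.** The *stratum* of a block $B$ is $B^5$ with all strata of lower levels removed. On each stratum we use the fits of its own block. Let $\mathcal S_l$ be the collection of strata of level $l$, and put $\pi_S=nP(S)$.

**Proposition 3** (Masses of the Strata). *Under Assumption 2, with probability at least $1-\varepsilon/2$, the set of points belonging to no stratum has mass $\lesssim n^{-1/2}$, and*

$$
\max_S\pi_S\lesssim\log n,\qquad \sum_{S\in\mathcal S_l}(1+\pi_S)^4\lesssim(1+l)^2K_l\quad\text{for all }l .
$$

Observations belonging to no stratum contribute zero to the sums below.

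### 3.2 Variance and Projection Statistics

For a candidate constant effect $c$, define the residuals $\hat R_{ti}(c)=Y_i-cD_i-\hat\mu_t(Z_i)$. The variance statistic is a residualized POVT:

$$
\hat V(c)=\frac1n\sum_{i\in\text{fold }6}\big(D_i-\hat e_1(Z_i)\big)\big(\hat R_{1i}(c)\hat R_{2i}(c)-\hat\sigma^2(Z_i)\big).
$$

It can still miss an effect that offsets the part of $\mu$ left over by the fits. The projection statistics look for such effects at several resolutions.

Let $k_l\ge0$ be the largest integer with $2^{k_l}\le h_l^{-2(\gamma-\beta)/(d+2\beta)}$. For $0\le k\le k_l$, let $b_{lk}(z)$ stack, over $S\in\mathcal S_l$, the functions

$$
1_S(z)W_{1j}(x),\qquad 1_S(z)W_{2j}(x),\qquad 1_S(z)1_Q(x)\,q\!\left(\frac{x-x_Q}{2^{-k}h_l}\right).
$$

Here $Q$ runs over the $2^{kd}$ dyadic subcubes of side $2^{-k}h_l$ in the level-$l$ cube containing the block of $S$, and $x_Q$ is the center of $Q$. Note that $\|b_{lk}\|^2\le3J$. Define

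$$
\hat G_{t,lk}(c)=\frac1n\sum_{i\in\text{fold }5+t}b_{lk}(Z_i)\big(D_i-\hat e_t(Z_i)\big)\hat R_{ti}(c),\qquad \hat T_{lk}(c)=\hat G_{1,lk}(c)'\hat G_{2,lk}(c).
$$

Put $\Theta_l=K_lh_l^{2\gamma}/n^2$ and $\omega_{lk}=(1+l)^3(1+k_l-k)^2$. The VPT accepts $H_0$ if and only if some $c\in[-2L,2L]$ satisfies

$$
\hat V(c)\le C_0n^{-r}\quad\text{and}\quad \hat T_{lk}(c)\le C_0\,\omega_{lk}\Theta_l\ \text{ for all }l,k. \tag{4}
$$

**Theorem 1** (Variance–Projection Test). *Suppose Assumptions 1–4 hold. There are constants $C_0$, $C$ and $n_0$, depending only on $(d,\alpha,\beta,\kappa,L,\xi,\varepsilon)$, such that for $n\ge n_0$ the VPT rejects with probability at most $\varepsilon$ under $H_0$, and with probability at least $1-\varepsilon$ whenever $Var(\tau_i)\ge Cn^{-r}/\eta$.*

There is no logarithmic loss, even at $\beta=d/4$ or $\alpha+\kappa=d/2$.

## 4 Optimality

We now drop the normalization (3).

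**Proposition 4** (Lower Bounds). *Let $\kappa'=\min\{\kappa,2\beta\}$. The following bounds hold for $\mathcal P$, and also for its submodel with $\tau_i=\tau(X_i)$.*

*(a) $v_n^*\gtrsim n^{-1/2}$.*

*(b) If $\beta\le d/4$, then $v_n^*\gtrsim n^{-3\beta/(d+2\beta)}$.*

*(c) If $\alpha+\kappa'<d/2$, then $v_n^*\gtrsim n^{-(\alpha+\kappa')/d}(\log n)^{-5}$.*

*(d) If $\alpha+\beta<d/4$ and $\kappa\le2\beta$, then $v_n^*\gtrsim n^{-r_1}(\log n)^{-5}$.*

In (b), the treatment reverses the small oscillations of $\mu$, which leaves the outcome variance unchanged. Frequent covariate values hide this reversal at rare ones, as in the heavy-and-light construction for two-sample testing (e.g. Chan et al., 2014). In (c), residual confounding imitates an increase in variance. In (d), it imitates the reversal.

Parts (c) and (d) let the null nuisance functions depend on the realized covariate values. Aronow and Lopatto (2026) achieve such dependence by randomizing a bounded design density. We use atomic distributions together with Poisson moment matching, a technique used by Wu and Yang (2016) and Zeng et al. (2024).

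**Theorem 2** (Detection Boundary). *Consider the model $\mathcal P$, or its submodel with $\tau_i=\tau(X_i)$.*

*(i) For all $\alpha,\kappa\ge0$ and $\beta>0$,*

$$
v_n^*\asymp n^{-1/2}\quad\Longleftrightarrow\quad\beta\ge d/4\ \text{ and }\ \alpha+\kappa\ge d/2 .
$$

*If either inequality fails, $v_n^*$ exceeds $n^{-1/2}$ by a power of $n$.*

*(ii) If $\kappa\le2\beta$, or $\alpha=0$, or $\alpha+\beta\ge d/4$, then with $r$ as in (1),*

$$
n^{-r}(\log n)^{-5}\lesssim v_n^*\lesssim n^{-r}.
$$

Part (i) shows a double robustness between the propensity score and the untreated *variance*. If that variance is constant, we may take $\kappa\ge d/2$. The rate $n^{-1/2}$ is then attained for $\beta\ge d/4$ with an arbitrary propensity score satisfying overlap. Conversely, if $\alpha\ge d/2$, arbitrary heteroskedasticity is allowed. For comparison, estimating a Hölder function uniformly at rate $o(n^{-1/4})$ requires smoothness above $d/2$.

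Below the threshold, the exponent has three further regimes. For example, if $d=20$ and $\beta=\kappa=1$, then

$$
r=\begin{cases}(\alpha+1)/20,&0\le\alpha\le11/9,\\ (\alpha+11)/110,&11/9\le\alpha\le4,\\ 3/22,&\alpha\ge4.\end{cases}
$$

These correspond to parts (c), (d) and (b) of Proposition 4.

## 5 Conclusion

Under limited offsetting, heterogeneity can be detected uniformly with no smoothness of the effect and no regularity of the covariate distribution. The required smoothness concerns only treatment assignment and the untreated outcome. A joint variance and projection test attains the rate $n^{-1/2}$ whenever any test can.

Several questions remain. We have not determined the minimax exponent when $\kappa>2\beta$, $\alpha>0$ and $\alpha+\beta<d/4$ hold together, and logarithmic gaps remain in two regimes. The lower bounds (b)–(d) use atomic covariate distributions, so regular densities may allow faster rates below the threshold. Finally, our critical values are conservative and depend on the model constants. Applications would need a sharper, data-driven calibration.

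## A Appendix: Proofs

**Proof of Proposition 1.** The law of total variance gives

$$
\lambda_0=\mathbb E[\lambda(X_i)]+Var(\mu(X_i)+\tau(X_i))-Var(\mu(X_i)),
$$

which is the identity. It also gives $Var(\tau_i)=\theta_0+\mathbb E[Var(\tau_i|X_i)]$. The inequality follows from $\lambda(X_i)\ge\eta Var(\tau_i|X_i)$ and $\eta\le1$. □

**Proof of Proposition 2.** Let $X_i$ be uniform, $e=1/2$, and $Y_i(0)$ uniform on $[-1/2,1/2]$ independently of $X_i$.

For (i), let $Y_i(1)$ be an independent copy of $Y_i(0)$. Assumption 4 holds with $\eta=0$, and the data have the same law as under $\tau_i=0$.

For (ii), let $\tau_i=\pm1/2$ with an independent fair sign, so that the CATE is zero. Alternatively, attach independent fair signs to the cubes of a grid, and let $\tau_i=\tau(X_i)$ be half the sign of the cube containing $X_i$. Averaged over the signs, the two laws of the data agree unless two observations share a cube. As the mesh tends to zero, this event has vanishing probability, and $\theta_0\to1/4$ in probability. □

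**Proof of Proposition 3.** We use the stable compression argument of Bousquet et al. (2020). Fix a block $B$ and condition on folds $0,\dots,t-1$. Divide fold $t$ into $J+1$ groups of size at least $\lfloor n/(J+1)\rfloor$. Some group contains no donor. Deleting it leaves the donors unchanged, so its eligible observations in $B^{t-1}$ all lie in the range computed from the other groups. By independence, overlap and a union bound,

$$
\Pr\{P(B^{t-1}\setminus B^t)>y\}\le(J+1)\exp\big(-\xi y\lfloor n/(J+1)\rfloor\big).
$$

Thus, given fold 0, $nP(B\setminus B^5)$ has a uniform exponential tail.

For $l\ge1$, a stratum of level $l$ lies in the union of the sets $B\setminus B^5$ over at most $2^{d+1}$ blocks of level $l-1$. Hence $\pi_S$ has an exponential tail. For $l=0$, the $P$-mass of the points preceding $Z_i$ is uniform on $[0,1]$. The masses of the level-0 blocks therefore subdivide the $n+1$ spacings of $n$ uniform variables, each of which exceeds $y$ with probability $(1-y)^n$.

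It follows that $\mathbb E\sum_{S\in\mathcal S_l}(1+\pi_S)^4\lesssim K_l$ for every $l$. The points belonging to no stratum lie in the sets $B\setminus B^5$ of level $\bar l$, whose expected total mass is $\lesssim K_{\bar l}/n\lesssim n^{-1/2}$. Markov's inequality, with $\sum_l(1+l)^{-2}<\infty$, gives two of the bounds. A union bound over $O(n)$ exponential tails gives the bound on the maximum. □

**Proof of Theorem 1.**

*The normalization.* Lowering $\beta$ to $d/4$ lowers $r_1$ only to $1/2$. Once $\beta\le d/4$, we have

$$
r_1\le\frac{2\beta}d+\frac{4\alpha\beta}{d(d+2\beta)}\le\frac{\alpha+2\beta}d,
$$

so lowering $\kappa$ to $2\beta$ does not change $r$. Lowering $\alpha$ to $d/2-\kappa$ then keeps $(\alpha+\kappa)/d\ge1/2$ and $\alpha+\beta\ge d/2-\beta\ge d/4$. So $r$ is unchanged again.

Under (3), we have $\beta\le\gamma\le\alpha+\beta$ and $dr_1\le2\gamma\le d/2$. Since $K_l\asymp2^{-dl}n$,

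$$
\sum_l(1+l)^2\frac{K_l}n\,h_l^s\lesssim n^{-s/d}\qquad(0\le s\le d/2). \tag{A.1}
$$

Let $\mathcal F$ be generated by the $Z_i$ of folds 0–5 and the $D_i$ of folds 1–3. It determines the blocks, donors, weights and strata. We condition on $\mathcal F$ and work on the event of Proposition 3. Write $\int_l$ for integration against $P$ over the strata of level $l$. Their total mass satisfies $P_l\lesssim(1+l)^2K_l/n$.

*The conditional means.* Let bars denote means of the fits given $\mathcal F$. Put $\Delta_t=\mu-\bar\mu_t$ and $\tau_c=\tau-c$. The weights are bounded and reproduce polynomials, and

$$
\bar\sigma^2=\sum_jW_{3j}\,(\sigma^2+\Delta_1\Delta_2)(Z_j),
$$

where $\Delta_1,\Delta_2$ refer to the block in question. Taylor's theorem and $\kappa\le2\beta$ give, on level $l$,

$$
|e-\bar e_t|\lesssim h_l^\alpha,\qquad|\Delta_t|\lesssim h_l^\beta,\qquad|\sigma^2-\bar\sigma^2|\lesssim h_l^\kappa .
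$$

Given $\mathcal F$ and $Z_i$, independence of the folds shows that the summand of $\hat V(c)$ has mean

$$
e(1-\bar e_1)\{\tau_c^2+\lambda+\tau_c(\Delta_1+\Delta_2)\}+(e-\bar e_1)(\sigma^2+\Delta_1\Delta_2-\bar\sigma^2).
$$

By (A.1),

$$
\mathbb E[\hat V(c)|\mathcal F]=\sum_l\int_le(1-\bar e_1)\{\tau_c^2+\lambda+\tau_c(\Delta_1+\Delta_2)\}+O(n^{-(\alpha+\kappa)/d}). \tag{A.2}
$$

Similarly, the conditional mean of $\hat G_{t,lk}(c)$ is

$$
G_{t,lk}(c)=\int_lb_{lk}\{e(1-\bar e_t)\tau_c+(e-\bar e_t)\Delta_t\}.
$$

If $\alpha>0$, put $w=e(1-e)$ and $a_l=h_l^\alpha$. If $\alpha=0$, put $w=e/2$ and $a_l=0$. In both cases $w\ge\xi/2$ and $|e(1-\bar e_t)-w|\lesssim a_l$. Since $h_l\le n^{-1/(2d)}$, we have $e(1-\bar e_1)\ge\xi/4$ for large $n$.

Define $V_l=\int_l(\tau_c^2+\lambda)$ and $G_{lk}=\int_lb_{lk}w\tau_c$, suppressing their dependence on $c$. Recall that $\lambda\ge0$. The Cauchy–Schwarz inequality and Proposition 3 give

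$$
\|G_{t,lk}-G_{lk}\|^2\lesssim\sum_{S\in\mathcal S_l}\Big(\int_S(a_l|\tau_c|+h_l^{\alpha+\beta})\,dP\Big)^2\lesssim a_l^2V_l\frac{\log n}n+(1+l)^2\Theta_l. \tag{A.3}
$$

*The fluctuations.* Consider an average $n^{-1}\sum_ib(Z_i)\psi_i$ over fold 6 or 7 with the following structure. The vector $b$ is bounded and $\mathcal F$-measurable, with one group of coordinates supported on each $S\in\mathcal S_l$. The variable $\psi_i$ depends on observation $i$ and on the donors used for its stratum, and $\mathbb E[\psi_i^2|Z_i,\mathcal F]\lesssim1$.

Decompose its covariance by conditioning further on the donors' data. The expected conditional covariance is at most $n^{-1}\mathbb E[bb'\psi_i^2|\mathcal F]$, which is block diagonal with traces $\lesssim P(S)/n$. The groups of the conditional mean use disjoint donors, so they are independent given $\mathcal F$, and they have second moments $\lesssim P(S)^2$. The covariance is therefore dominated by a block diagonal matrix $M$ with $\operatorname{tr}M_S\lesssim(1+\pi_S)^2/n^2$. Hence

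$$
\operatorname{tr}M\lesssim(1+l)^2K_l/n^2,\qquad\|M\|_F\lesssim(1+l)\sqrt{K_l}/n^2\le(1+l)\Theta_l. \tag{A.4}
$$

The statistic $\hat V(c)$ is quadratic in $c$. The fourth moment bound lets us apply (A.4) to each coefficient, with $b=(1_S)_{S\in\mathcal S_l}$. Here $M$ is diagonal, so level $l$ contributes a standard deviation $\lesssim(1+l)\sqrt{K_l}/n$. Summing over $l$ and applying Chebyshev's inequality, with probability at least $1-\varepsilon/4$,

$$
\sup_{|c|\le2L}\big|\hat V(c)-\mathbb E[\hat V(c)|\mathcal F]\big|\lesssim n^{-1/2}. \tag{A.5}
$$

Next write $\hat G_{t,lk}(c)-G_{t,lk}(c)=N_t^0+cN_t^1$. Each $N_t^j$ is centered and satisfies (A.4), and the vectors for $t=1$ are independent of those for $t=2$. Thus $\mathbb E|(N_1^j)'N_2^{j'}|\lesssim(1+l)\Theta_l$. The means $G_{t,lk}(c)$, over all $t$ and $c$, span a space of dimension at most four. The projection of each $N_t^j$ on this space has expected squared norm $\lesssim(1+l)\Theta_l$.

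Since $\sum_{l,k}(1+l)/\omega_{lk}\lesssim1$, Markov's inequality shows that with probability at least $1-\varepsilon/4$, for all $l$, $k$ and $|c|\le2L$,

$$
|\hat T_{lk}-G_{1,lk}'G_{2,lk}|\lesssim\omega_{lk}\Theta_l+\sqrt{\omega_{lk}\Theta_l}\,\big(\|G_{1,lk}\|+\|G_{2,lk}\|\big). \tag{A.6}
$$

Proposition 3, (A.5) and (A.6) hold together with probability at least $1-\varepsilon$. We argue on this event.

*Size.* Under $H_0$, take $c$ equal to the constant effect. Then $|c|\le2L$ and $\tau_c=\lambda=0$ almost surely. By (A.2) and (A.5), $\hat V(c)\lesssim n^{-r}$. By (A.3) and (A.6), $\hat T_{lk}(c)\lesssim\omega_{lk}\Theta_l$. So (4) holds when $C_0$ is large enough.

*Power.* Suppose (4) holds for some $c$. Put $y^2=\omega_{lk}\Theta_l+a_l^2V_l(\log n)/n$. By (A.3) and (A.6),

$$
\hat T_{lk}\ge\|G_{lk}\|^2-O(y\|G_{lk}\|+y^2).
$$

Together with (4), this gives $\|G_{lk}\|\lesssim y$, that is,

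$$
\|G_{lk}\|\lesssim\sqrt{\omega_{lk}\Theta_l}+a_l\sqrt{V_l(\log n)/n}. \tag{A.7}
$$

We use this to bound the cross term in (A.2). Let $\mu_k$ be the piecewise Taylor polynomial of $\mu$, of degree $\lceil\beta\rceil-1$, on the dyadic cubes of side $2^{-k}h_l$. By polynomial reproduction, on each stratum of level $l$,

$$
\Delta_t=-\sum_jW_{tj}\,(\mu-\mu_0)(X_j)+\sum_{k=1}^{k_l}(\mu_k-\mu_{k-1})+(\mu-\mu_{k_l}).
$$

Therefore $\Delta_t=\sum_{k=0}^{k_l}\vartheta_k'b_{lk}+O((2^{-k_l}h_l)^\beta)$, where $\vartheta_k$ has $\lesssim K_l2^{kd}$ entries, each of size $\lesssim(2^{-k}h_l)^\beta$.

Put $v_l=(K_l/n)h_l^{dr_1}$. The choice of $k_l$ gives

$$
(2^{-k_l}h_l)^{2\beta}\asymp h_l^{dr_1},\qquad2^{k_ld}n\Theta_l\asymp v_l,\qquad2^{k_ld}a_l^2\log n\lesssim1. \tag{A.8}
$$

For the last bound, when $\alpha>0$, use $\gamma-\beta\le\alpha$ to get $2^{k_ld}a_l^2\le h_l^{4\alpha\beta/(d+2\beta)}$, and recall $h_l\le n^{-1/(2d)}$. The first relation in (A.8) implies

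$$
\|\vartheta_k\|\lesssim\sqrt{nv_l\,2^{k_ld}}\;2^{-(k_l-k)(d/2-\beta)} .
$$

Since $\beta<d/2$, the geometric factor absorbs the dependence of $\omega_{lk}$ on $k$. By (A.7) and (A.8),

$$
\Big|\int_lw\tau_c\Delta_t\Big|\lesssim\sum_k\|\vartheta_k\|\|G_{lk}\|+h_l^{dr_1/2}\sqrt{P_lV_l}\lesssim(1+l)^2v_l+(1+l)\sqrt{v_lV_l}.
$$

Replacing $w$ by $e(1-\bar e_1)$ adds a term $\lesssim h_l^{\alpha+\beta}\sqrt{P_lV_l}$. This obeys the same bound, because $2(\alpha+\beta)\ge dr_1$.

Let $V=\sum_lV_l$. By (A.1), $\sum_l(1+l)^2v_l\lesssim n^{-r_1}\le n^{-r}$. Combining (4), (A.2), (A.5) and the Cauchy–Schwarz inequality yields

$$
V\lesssim n^{-r}+\sqrt{n^{-r}V},
$$

so $V\lesssim n^{-r}$. The function $\tau_c^2+\lambda$ is bounded, and the points outside the strata have mass $\lesssim n^{-1/2}$. By Proposition 1,

$$
\eta\,Var(\tau_i)\le\int(\tau_c^2+\lambda)\,dP\lesssim n^{-r}.
$$

Hence the test rejects on our event whenever $Var(\tau_i)\ge Cn^{-r}/\eta$ with $C$ large enough. □

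**Proof of Proposition 4.**

*Common notation.* Let $f$ be the centered logistic density with fourth moment $1/16$, and let $\sigma_f^2$ be its variance. It satisfies $|f'|,|f''|\lesssim f$. For small $a>0$, put

$$
f_e(y)=\frac{f(y-a)+f(y+a)}2,\qquad f_o(y)=\frac{f(y-a)-f(y+a)}2 .
$$

Then $|f_o|\lesssim af$ and $|f_e-f|\lesssim a^2f$. For $|m|$ and $|u|$ below a constant independent of $a$,

$$
f_{m,u}=f+m\,\frac{f_o}a+(m^2+u)\,\frac{f_e-f}{a^2}
$$

is a density between $f/2$ and $2f$, with mean $m$ and variance $\sigma_f^2+u$.

Write $\tilde D_i=2D_i-1$, and call $(D_i,Y_i)$ the *mark* of observation $i$. Densities of marks are taken relative to a fair coin times Lebesgue measure. Distances are in the sup norm.

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals one on $\{|x|\le1/8\}$ and vanishes outside $\{|x|\le1/4\}$. A *bump* of scale $\varrho\le1$ is $\varphi((\cdot-x_0)/\varrho)$. A sum of bumps with disjoint supports and heights at most $c_0\varrho^s$ has Hölder norm of order $s$ bounded by $O(c_0)$. The same holds for any other fixed smooth, compactly supported profile. For small $c_0$, all models below therefore satisfy Assumptions 1–4. Every null model below has $\tau_i=0$.

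*Reduction to Poisson sampling.* Replace the covariate distribution by a finite measure $\nu$, and observe the marked Poisson process with covariate intensity $\nu$. Let $\varepsilon_1=(1-2\varepsilon)/4$. To show $v_n^*\gtrsim v$, it suffices to find two priors on such models with three properties:

- The first prior is supported on null models.
- The two mixtures are within total variation distance $\varepsilon_1$.
- Under the second prior, with probability at least $1-\varepsilon_1$, the mass of $\nu$ is $\lesssim n$ and $\int\mathbb E[\tau_i^2|X_i=x]\,d\nu\gtrsim nv$.

To see this, add to every $\nu$ an atom of mass $2n$ at the origin, with $e=1/2$, outcome density $f$ and $\tau_i=0$. With probability $1-o(1)$, the process then supplies $n$ i.i.d. observations from the normalized model. On the event in the third property, that model has

$$
Var(\tau_i)\ge P(\tau_i=0)\,\mathbb E[\tau_i^2]\gtrsim v .
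$$

A test with both errors at most $\varepsilon$ would separate the mixtures by $1-2\varepsilon-\varepsilon_1-o(1)>\varepsilon_1$, a contradiction.

Parts (a) and (c) use effects $\pm a$ with independent signs, on regions where $\nu$ has a density. As in Proposition 2, attaching the signs to an arbitrarily fine grid changes the mixture arbitrarily little. All four bounds thus hold with $\tau_i=\tau(X_i)$.

*For (a):* Take $\nu$ equal to $n$ times Lebesgue measure, $e=1/2$ and untreated density $f$. Under the alternative let $\tau_i=\pm a$, so that the treated density is $f_e$. The $\chi^2$ divergence between the processes is at most $\exp(O(na^4))-1$. Take $a^2=c_0n^{-1/2}$.

*For (b):* Take a regular grid of $N\asymp n^{3d/(2d+4\beta)}$ points in $[1/4,3/4]^d$. Since $\beta\le d/4$, we can require $p=n/N\le1/2$. Let $a=c_0N^{-\beta/d}$ and $e=1/2$, with additive noise of density $f$.

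Independently at each grid point, draw a fair sign $\zeta$ and set $\mu=-\zeta a$ using a bump. Give the point mass $1$ with probability $p$, and mass $p$ otherwise. Under the alternative, set $\tau=2\zeta a$ at the points of mass $p$ and $\tau=0$ elsewhere. The expected total mass is at most $2n$, and $\int\tau^2d\nu\ge na^2$ with probability tending to one.

Given $j$ observations at a grid point, their marks have density

$$
\mathbb E_\zeta\prod_i\big(f_e(Y_i)-\zeta f_o(Y_i)\big)\qquad\text{or}\qquad\mathbb E_\zeta\prod_i\big(f_e(Y_i)+\zeta\tilde D_if_o(Y_i)\big), \tag{A.9}
$$

without and with the effect respectively. These agree for $j\le1$. For $j\ge2$ they differ by at most $C^ja^2\prod_if(Y_i)$, and the first is at least $2^{-j}\prod_if(Y_i)$.

The count $j$ has probability at least $p\exp(-1)/j!$. It occurs together with mass $p$ with probability at most $p^j/j!$. The $\chi^2$ divergence per grid point is therefore

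$$
\lesssim\sum_{j\ge2}\frac{(p^j/j!)^2}{p/j!}\,(2C^2)^ja^4\lesssim p^3a^4 .
$$

Since $Np^3a^4\asymp c_0^4$, the mixtures are close for small $c_0$. Hence $v_n^*\gtrsim a^2\asymp n^{-3\beta/(d+2\beta)}$.

*Two lemmas.* Divide $[0,1]^d$ into cells of side $h=1/\lceil n^{1/d}\rceil$. A *local model* is a conditional law given $X_i$ on one cell, such that $e-1/2$, $\mu$ and $\sigma^2-\sigma_f^2$ vanish near the boundary and have Hölder norms $O(c_0)$. It must also satisfy the other conditions of Assumptions 1–4. Local models on different cells can be combined freely.

The *cost* of a finite linear combination is the sum of the absolute values of its coefficients.

**Lemma 1** (Design-Dependent Nulls). *Let $\nu_*$ be a probability measure with a density on a cell. Take a possibly random local model with $\mathbb E[\tau_i^2|X_i]\ge a^2$ on the support of $\nu_*$. Suppose that, for every $k\ge1$ and $\nu_*^k$-almost every $\mathbf x=(x_1,\dots,x_k)$, the averaged joint law of its marks at $\mathbf x$ is a linear combination of the mark laws of null local models. The models and coefficients may depend measurably on $\mathbf x$. If the cost $\Lambda(\mathbf x)$ satisfies*

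$$
\int\Lambda\,d\nu_*^k\le(C_1k^3)^k
$$

*for a constant $C_1\ge1$, then $v_n^*\gtrsim a^2(\log n)^{-5}/C_1$.*

*Proof.* Let $m_n=\lceil\log n\rceil$. Markov's polynomial inequality gives $|g'(0)|\le2m_n^2\sup_{[0,1]}|g|$ for polynomials $g$ of degree at most $m_n$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\Xi_0$ on $[0,1]$ with variation norm $\|\Xi_0\|\le2m_n^2$ and

$$
\int w^j\,d\Xi_0=1\{j=1\}\qquad(0\le j\le m_n).
$$

Put $d\Xi=\exp(w)\,d\Xi_0$. Then $\|\Xi\|\le6m_n^2$, and the signed mixture $\int\mathrm{Poisson}(w)\,d\Xi$ is within $\epsilon_n=2m_n^2/m_n!$ of the point mass at one. In this sense, an atom with mass "drawn" from $\Xi$ is observed exactly once.

Let $p=1/(12C_1m_n^5)$. Let $\mathbb Q$ be the law of the process on the cell under the given model, with intensity $p\nu_*$. Define a signed measure $\Gamma$ on null local models and intensities as follows:

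1. Give each $k\le m_n$ the weight $\exp(-p)p^k/k!$. For $k=0$, use a null model with zero intensity.
2. Draw $\mathbf x$ from $\nu_*^k$, and weight the null models by the coefficients of the assumed combination.
3. Use the intensity $\sum_iw_i\delta_{x_i}$, integrating each $w_i$ against $\Xi$.

The $k$-th term has norm at most $2^{-k}/k!$, and its intensities have mass at most $k$. So $\|\Gamma\|\le2$, and the mass of the intensity has integral at most one under $|\Gamma|$.

For a fixed null model and fixed $\mathbf x$, step 3 produces exactly one mark at each $x_i$, up to an error $(1+\epsilon_n)^k-1$ in norm. Accounting also for the omitted $k>m_n$, the $\Gamma$-mixture of the Poisson processes is within $O(m_n\epsilon_n)=o(1/n)$ of $\mathbb Q$.

Write $\Gamma=\Gamma^+-\Gamma^-$. Let the first prior be $\Gamma^+$, normalized. Let the second be the sum of $\Gamma^-$ and a unit mass on the given model, normalized. Their mixtures differ by $o(1/n)$. Use them independently on the $\asymp n$ cells, so that the full mixtures differ by $o(1)$.

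Under the second prior, the expected total mass is $O(n)$, and each cell carries the effect with probability at least $1/3$. Hence $\int\mathbb E[\tau_i^2|X_i=x]\,d\nu\gtrsim npa^2$ with probability tending to one. The Poisson reduction applies. □

**Lemma 2** (Nearest-Neighbor Distances). *Let $k\ge2$, $s\ge0$ and $C_2\ge1$. Let $x_1,\dots,x_k$ be i.i.d., with $\mathbb E[|x_1-x|^{-2s}1\{x_1\ne x\}]\le C_2$ for every $x$ in their support. Put $\varrho_i=\min_{j\ne i}|x_i-x_j|$. Then*

$$
\mathbb E\Big[1\{x_1,\dots,x_k\text{ distinct}\}\prod_i\varrho_i^{-s}\Big]\le(C_2k)^k .
$$

*Proof.* Bound the product by the sum of $\prod_i|x_i-x_{j(i)}|^{-s}1\{x_i\neq x_{j(i)}\}$ over the at most $k^k$ maps with $j(i)\ne i$. Each map defines a multigraph in which every induced subgraph has at most as many edges as vertices. Some vertex thus has degree at most two. Integrating it out contributes at most $C_2$, by the Cauchy–Schwarz inequality. Repeat on the remaining vertices. □

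In the last two parts, locations and scales are measured after rescaling the cell to $[0,1]^d$. The *central cube* is $[3/8,5/8]^d$.

*For (c):* Put $s=\alpha+\kappa'<d/2$ and $a^2=c_0h^s$. Let $\nu_*$ be uniform on the central cube. Take $e=1/2$, untreated density $f$, and $\tau_i=\pm a$ on that cube. The marks are independent with density

$$
f(Y_i)+\tfrac12(1+\tilde D_i)(f_e-f)(Y_i). \tag{A.10}
$$

Place at each $x_i$ a bump whose scale is its nearest-neighbor distance $\varrho_i$, with $\varrho_1=1/4$ if $k=1$. These bumps are disjoint, so a null model can be chosen separately at each point.

The treatment factor at $x_i$ can be $1$ or $1+A_i\tilde D_i$, where $A_i=c_0(h\varrho_i)^\alpha$. The outcome factor can be $f$ or $f+B_i(f_e-f)/a^2$, where $B_i=c_0^2(h\varrho_i)^{\kappa'}$. If $\kappa\le2\beta$, the latter is the null density $f_{0,B_i}$. If $\kappa>2\beta$, it is the average of the two null densities $f_{\pm\sqrt{B_i},0}$, which leave the variance constant.

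The four products of these factors span (A.10), at cost $\lesssim1+a^2/(A_iB_i)\lesssim\varrho_i^{-s}$. Thus $\Lambda\le C^k\prod_i\varrho_i^{-s}$. Since $2s<d$, Lemma 2 verifies the hypothesis of Lemma 1, which gives (c).

*For (d):* Put $s=\alpha+\beta<d/4$. Choose $\delta\asymp h^{2\alpha/(d+2\beta)}$ such that $1/(4\delta)$ is an integer. Divide the central cube into $N=(4\delta)^{-d}$ cubes of side $\delta$. In each, call the concentric cube of side $\delta/8$ a *site*. Let $\nu_*$ be uniform on the sites, and put $a=c_0(h\delta)^\beta$. Then

$$
a^2\asymp n^{-r_1},\qquad a^2h^{-2s}\asymp N,\qquad\delta^{-s}\lesssim N^{1/4}. \tag{A.11}
$$

Under the alternative, $e=1/2$ and the noise has density $f$. Each site has an independent fair sign $\zeta$, and on that site $\mu=-\zeta a$ and $\tau=2\zeta a$. The function $\mu$ is built from bumps of scale $\delta$. Given $\mathbf x$, the density of the marks factors over the occupied sites. By (A.9), the factor for one site is

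$$
\sum_{I:\,|I|\text{ even}}\ \prod_{i\in I}\tilde D_if_o(Y_i)\prod_{i\notin I}f_e(Y_i), \tag{A.12}
$$

where the indices run over the points of that site.

For the null models, fix a smooth cutoff $\chi$ that equals one on $[1/4,3/4]^d$ and vanishes near the boundary of the cell. Use the outcome density $f_{m,u}$ with $u=a^2\chi-m^2$. On each of a family of disjoint bumps $\phi$, of scale $\varrho$, set

$$
e=\frac{1+\iota A\phi}2,\qquad m=\iota'B\phi,\qquad A=c_0(h\varrho)^\alpha,\qquad B=c_0(h\varrho)^\beta,
$$

with $\iota,\iota'\in\{-1,0,1\}$ chosen separately for each bump. Off the bumps, $e=1/2$ and $m=0$. Because $\kappa\le2\beta$, both $a^2\chi$ and $m^2$ have Hölder norm of order $\kappa$ bounded by $O(c_0^2)$. These are therefore null local models.

Suppose a bump equals one at $j\in\{1,2\}$ of the points and vanishes at the others. The marks of these $j$ points have density

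$$
\prod_i(1+\iota A\tilde D_i)\big(f_e(Y_i)+\iota'Bf_o(Y_i)/a\big).
$$

This is a polynomial of degree at most two in each of $\iota$ and $\iota'$. Its constant term is $\prod_if_e(Y_i)$. Its coefficient of $(\iota\iota')^j$ is $(AB/a)^j\prod_i\tilde D_if_o(Y_i)$. Finite differences extract this coefficient at bounded cost. By (A.11), we obtain $\prod_i\tilde D_if_o(Y_i)$ at cost $\lesssim(\sqrt N\varrho^{-s})^j$.

For an occupied site, let $R\ge\delta$ be the distance from its center to the nearest other occupied center, with $R=1/4$ if there is none. We represent (A.12) according to the number $j$ of points in the site.

- If $j=1$, no bump is needed and the cost is one.
- If $j=2$, use one bump of scale $R$ at the center of the site. The cost is $\lesssim NR^{-2s}$.
- If $j\ge3$, let $\varrho_i$ be the nearest-neighbor distances within the site after rescaling it to a unit cube. Give each point its own bump of scale $\delta\varrho_i/8$. Every $I$ in (A.12) has at most $2\lfloor j/2\rfloor$ elements, so (A.11) bounds the cost by
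$$
C^jN^{\frac32\lfloor j/2\rfloor}\prod_i\varrho_i^{-s}\le C^jN^{j-1}\prod_i\varrho_i^{-s}.
$$

The bumps of a site are disjoint and lie within $R/4$ of its center. So all bumps are disjoint and lie where $\chi=1$. If $g$ sites are occupied, multiplying the costs gives

$$
\Lambda(\mathbf x)\le C^kN^{k-g}\prod_{\text{sites}}R^{-2s}\prod_{\text{sites with }j\ge3}\ \prod_i\varrho_i^{-s}.
$$

Fix a partition of $\{1,\dots,k\}$ into $g$ groups. The probability that each group lies within a single site is $N^{-(k-g)}$, which cancels the power of $N$. Given this event, the $g$ centers are i.i.d. uniform on the grid. The positions within the sites are independent of the centers and i.i.d. uniform.

Lemma 2 applies to the centers with exponent $2s$, because $4s<d$ implies

$$
N^{-1}\sum_{1\le j\le1/\delta}j^{d-1}(j\delta)^{-4s}\lesssim1 .
$$

It also applies within each site with exponent $s$. The configurations whose occupied sites induce this partition therefore contribute at most $(Ck)^{2k}$ to $\int\Lambda\,d\nu_*^k$. There are at most $k^k$ partitions, so Lemma 1 applies and gives (d). □

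**Proof of Theorem 2.** Theorem 1 gives $v_n^*\lesssim n^{-r}$ for fixed $\eta$.

By (1), $r=1/2$ exactly when $\beta\ge d/4$ and $\alpha+\kappa\ge d/2$. In that case Proposition 4(a) matches the upper bound. If $\beta<d/4$, part (b) gives an exponent below $1/2$. If $\alpha+\kappa<d/2$, so does part (c). This proves (i).

For (ii), it remains to treat $r<1/2$. If $r=(\alpha+\kappa)/d$, apply part (c) and use $\kappa'\le\kappa$. Otherwise $r=r_1$ and $\beta<d/4$, and there are three cases:

- If $\alpha+\beta\ge d/4$, then $r_1=3\beta/(d+2\beta)$ and part (b) applies.
- If $\alpha+\beta<d/4$ and $\kappa\le2\beta$, part (d) applies.
- If $\alpha=0$ and $\kappa>2\beta$, then $r_1=2\beta/d$ and part (c) applies with $\kappa'=2\beta$. □
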